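\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\usepackage{indentfirst}
\newtheorem{mythm}{Theorem}
\newtheorem{mylem}{Lemma}
\newtheorem{myprop}{Proposition}
\theoremstyle{definition}
\newtheorem{mydef}{Definition}
\newtheorem{myrem}{Remark}

\begin{document}

\begin{center}
{\large\bf A Short Proof of Consensus in Networks of Agents under
Strictly Increasing Protocols with Strongly Connected Topology}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
This note gives a short proof of a theorem of Liu and Chen: on a
fixed, strongly connected digraph with Laplacian $L$, and for a
strictly increasing function $h$, every solution of
$\dot x_i=-\sum_j l_{ij}h(x_j)$ converges to consensus at a weighted
average of the initial values. The proof consists in integrating one
inequality for the sum of the $k$ largest values. It needs no
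Perron--Frobenius theory, no invariance principle or limit sets, and
no continuity of $h$. Two small examples illustrate the inequality.

\medskip
\noindent{\bf Key words:} consensus, directed graphs, nonlinear
protocols, ordered states.
\end{abstract}

\section{Introduction}

A group of agents reaches {\it consensus} when the values held by its
members tend to a common limit, and a {\it protocol} is the local rule
by which they update these values. Olfati-Saber and Murray
\cite{SM03,SM04} analyzed nonlinear protocols with two-way
communication. Liu and Chen \cite{LC08} allowed one-way links. They
showed that a strictly increasing protocol leads to consensus on every
strongly connected digraph, and they identified the limit.

The existing proofs follow two main routes. The proof in \cite{LC08}
takes a positive left eigenvector from Perron--Frobenius theory, uses
it to build an integral Lyapunov function and to symmetrize the
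Laplacian, applies a sum-of-squares identity, and ends with the
invariance principle. That last step tacitly requires a continuous
protocol. Discontinuous protocols were treated later, on more general
graphs, by nonsmooth analysis \cite{LLC15,WYSJ}. The other route uses
functions of max--min type \cite{M04,LFM07,AA14}. These need not
decrease at a definite rate away from consensus, so a second argument
has to follow: an analysis of limit sets, or estimates passed through
the graph over successive time intervals.

Here we replace both routes by a single inequality, (\ref{key}) below.
It shows that if the gap between the largest and the $k$th largest
transmitted values is integrable in time, then so is the gap between
the largest and the $(k+1)$th largest. For $k=1$ the gap is zero, and
consensus follows by induction. The only property of the graph that we
use is that some edge leaves each nonempty proper set of nodes.

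The idea of sorting the agents is borrowed. Blondel, Hendrickx and
Tsitsiklis \cite{BHT10} used partial sums of ordered values for a
symmetric model, and induction on the rank also appears in
\cite{PC20}. The closest work is that of Hendrickx and Tsitsiklis
\cite{HT13}, who prove convergence and integrability for time-varying
systems in which the influences across each cut are comparable in the
two directions. They derive an equation for the sorted vector, show by
summation by parts that geometrically weighted partial sums are
monotone, and deduce that each ordered value converges. Our
contribution is a shortcut for the present problem that omits all three
steps. We use plain partial sums, which need not be monotone, and only
their boundedness matters.

Section 2 fixes the terminology. Section 3 states the protocol and
proves the theorem. Section 4 works out two examples, and Section 5
concludes.

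\section{Consensus problem on graphs}

\begin{mydef}(Weighted Directed Graph)
A weighted digraph $\mathcal G$ on the nodes $1,\dots,n$, $n\ge2$, is
given by weights $a_{ij}\ge0$ with $a_{ii}=0$. The pair $(i,j)$ is an
{\it edge} if $a_{ij}>0$; agent $i$ then listens to agent $j$. The
{\it Laplacian} $L=(l_{ij})$ has entries $l_{ii}=\sum_j a_{ij}$ and
$l_{ij}=-a_{ij}$ for $i\ne j$.
\end{mydef}

\begin{mydef}(Strongly Connected Graph)
The digraph $\mathcal G$ is {\it strongly connected} if each node can
be reached from each other node along a directed path.
\end{mydef}

\begin{mydef}(Consensus)
Let $x_i(t)\in\mathbb R$ be the value of agent $i$ at time $t$. The
agents {\it reach consensus}, with {\it group decision} $\beta$, if
$x_i(t)\to\beta$ as $t\to\infty$ for every $i$.
\end{mydef}

\begin{mylem}\label{cut}
If $\mathcal G$ is strongly connected and $I$ is a nonempty proper set
of nodes, then there is an edge $(i,j)$ with $i\in I$ and $j\notin I$.
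\end{mylem}

\begin{proof}
Any path from a node in $I$ to a node outside $I$ contains one.
\end{proof}

\section{Consensus Analysis}

\subsection*{{\it A. Nonlinear consensus protocol}}

Let $h:\mathbb R\to\mathbb R$ be strictly increasing. The protocol of
\cite{LC08} is
\begin{equation}\label{P}
\dot x_i=\sum_{j=1}^n a_{ij}\bigl(h(x_j)-h(x_i)\bigr)
        =-\sum_{j=1}^n l_{ij}h(x_j),\qquad i=1,\dots,n.
\end{equation}
A {\it solution} is a locally absolutely continuous function
$x:[0,\infty)\to\mathbb R^n$ that satisfies (\ref{P}) almost
everywhere (a.e.). Classical solutions are included, and uniqueness is
not assumed. Existence is discussed in Remark \ref{exist}.

\subsection*{{\it B. The derivative of a maximum}}

The following standard fact takes care of ties between agents.

\begin{mylem}\label{max}
Let $f$ be the maximum, or the minimum, of finitely many locally
absolutely continuous functions $f_r$. Then $f$ is locally absolutely
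continuous, and for almost every $t$ we have $\dot f(t)=\dot f_r(t)$
for all $r$ such that $f_r(t)=f(t)$.
\end{mylem}

\begin{proof}
The first claim follows from
$|f(t)-f(s)|\le\sum_r|f_r(t)-f_r(s)|$. Hence $f$ and all the $f_r$ are
differentiable at almost every $t$. If $f_r(t)=f(t)$ at such a time,
then $f-f_r$ has an extremum there, so its derivative vanishes.
\end{proof}

\subsection*{{\it C. Main results}}

\begin{mythm}[Liu and Chen \cite{LC08}]\label{main}
Let $\mathcal G$ be strongly connected and let $h$ be strictly
increasing. Then every solution of (\ref{P}), from any initial state,
reaches consensus. The group decision is $\sum_i\xi_ix_i(0)$, where
$\xi$ is the vector with $\xi^TL=0$ and $\sum_i\xi_i=1$.
\end{mythm}

The vector $\xi$ plays no part in the proof of convergence. Its
existence, uniqueness and positivity are in fact consequences of that
proof (Remark \ref{perron}). It serves only to identify the limit,
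through the conservation law also used in \cite{LC08}.

\begin{myprop}\label{cons}
If $\eta^TL=0$, then $\eta^Tx(t)$ is constant along every solution.
\end{myprop}

\begin{proof}
We have $\eta^T\dot x=-\sum_j(\eta^TL)_j\,h(x_j)=0$ a.e.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{main}]
Let $y_1(t)\ge\dots\ge y_n(t)$ be the values $x_i(t)$ in decreasing
order. By (\ref{P}) and Lemma \ref{max}, $\dot y_1\le0\le\dot y_n$
a.e. So $x$ is bounded, $y_1$ decreases to a limit $M$, and $y_n$
increases to a limit $m\le M$. Put
\[
d_i=h(y_1)-h(x_i)\ge0,\qquad D_k=h(y_1)-h(y_k)\ge0,\qquad
S_k=\max_{|I|=k}\sum_{i\in I}x_i .
\]
These functions of $t$ are bounded and measurable, since $h$ is
monotone. Let $a$ be the smallest positive weight and $A$ the sum of
all weights.

Fix $1\le k<n$, and let $I$ be a set of $k$ agents with the largest
values at time $t$. Then $d_i\le D_k$ for $i\in I$, and
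$d_j\ge D_{k+1}$ for $j\notin I$. By Lemma \ref{max}, for almost every
$t$,
\begin{equation}\label{key}
\dot S_k=\sum_{i\in I}\sum_{j=1}^n a_{ij}d_i
        -\sum_{i\in I}\sum_{j=1}^n a_{ij}d_j
\ \le\ A\,D_k-a\,D_{k+1},
\end{equation}
where from the second double sum we have kept just one edge that leaves
$I$ (Lemma \ref{cut}).

Since $S_k$ is bounded, integrating (\ref{key}) shows that
$\int_0^\infty D_k\,dt<\infty$ implies
$\int_0^\infty D_{k+1}\,dt<\infty$. As $D_1=0$, we obtain
$\int_0^\infty D_n\,dt<\infty$. But $D_n(t)\ge h(M)-h(m)\ge0$ for all
$t$, so $h(M)=h(m)$, and therefore $M=m$. Thus every $x_i(t)$ tends to
$M$. Finally, Proposition \ref{cons} gives
$\xi^Tx(0)=\lim_{t\to\infty}\xi^Tx(t)=M$.
\end{proof}

The remarks below record by-products of the argument.

\begin{myrem}\label{perron}
The facts about $\xi$ that \cite{LC08} quotes from matrix theory can
now be read off. The rows of $L$ sum to zero, so $L$ is singular and
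some real $\eta\ne0$ satisfies $\eta^TL=0$. For any such $\eta$, take
$h(s)=s$ and $x(0)=\eta$. This solution reaches consensus at some
$\beta$, and Proposition \ref{cons} gives
$\eta^T\eta=\beta\sum_i\eta_i$. Hence $\sum_i\eta_i\ne0$. So $\xi$
exists, and it is unique because the difference of two candidates has
sum zero. Starting from the $i$th unit vector gives the decision
$\xi_i$, so $\xi_i\ge y_n(0)=0$. The equations
$l_{jj}\xi_j=\sum_i\xi_ia_{ij}$ then show that no edge leaves
$\{i:\xi_i>0\}$. By Lemma \ref{cut}, all $\xi_i$ are positive.
\end{myrem}

\begin{myrem}\label{exist}
If $h$ is continuous, Peano's theorem gives a local solution from every
initial state. The bounds $y_n(0)\le x_i(t)\le y_1(0)$ hold as long as
it exists, so it extends to $[0,\infty)$.

If $h$ has jumps, existence is usually secured by passing to Filippov's
inclusion \cite{LLC15,WYSJ}, that is, to $\dot x=-Lu$ with measurable
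$u_i(t)\in[h(x_i(t)^-),h(x_i(t)^+)]$. The same proof covers these
solutions. Since $x_i>x_j$ implies $u_i>u_j$, ranking the agents by
$u_i$ also ranks them by $x_i$. Use this ranking, put
$d_i=\max_ju_j-u_i$, and let $D_k$ be the $k$th smallest $d_i$. As
before, $D_n$ is integrable. If $m<M$, choose $m<p<q<M$; then
$D_n\ge h(q)-h(p)>0$, a contradiction.
\end{myrem}

\begin{myrem}\label{rate}
Let $R=y_1-y_n$. For $T\ge t$ we have $S_k(t)-S_k(T)\le kR(t)$, so
(\ref{key}) gives
$a\int_t^\infty D_{k+1}\,ds\le A\int_t^\infty D_k\,ds+kR(t)$. By
induction,
\begin{equation}\label{bound}
\int_t^\infty\bigl(h(y_1)-h(y_n)\bigr)\,ds\le C\,R(t),\qquad
C=\frac1a\sum_{k=1}^{n-1}k\Bigl(\frac Aa\Bigr)^{n-1-k}.
\end{equation}
The constant is crude, but it does not depend on $h$. Suppose in
addition that all difference quotients of $h$ are at least $\alpha>0$.
As $R$ is nonincreasing, (\ref{bound}) yields
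$\alpha\tau R(t+\tau)\le CR(t)$ for all $\tau>0$. So $R$ is at least
halved on each interval of length $2C/\alpha$. This proves the
exponential convergence stated in \cite[Remark 3]{LC08}.
\end{myrem}

\section{Examples}

Both examples have three agents and can be checked by hand.

{\bf Example 1:}\quad The network simulated in \cite{LC08} has
$a_{12}=a_{13}=a_{23}=a_{31}=1$ and no other edges. Here $a=1$, $A=4$
and $\xi=(1/4,1/4,1/2)^T$. For every strictly increasing $h$,
(\ref{key}) reads
\[
\dot S_1\le-D_2,\qquad \dot S_2\le4D_2-D_3 .
\]
If $x(0)=(1,2,3)^T$, the first inequality gives
$\int_0^\infty D_2\,dt\le2$, and the second then gives
$\int_0^\infty D_3\,dt\le12$. The group decision is $9/4$.

{\bf Example 2:}\quad Take $h(s)=s$ and the directed cycle with
$a_{12}=3$ and $a_{23}=a_{31}=1$. At $x=(1,1,0)^T$ we have
$\dot x=(0,-1,1)^T$. The largest value has right derivative $0$
although the agents disagree, whereas $\dot S_2=-1$. This is why the
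proof looks beyond the maximum. At $x=(1,2,0)^T$ we have
$\dot x=(3,-2,1)^T$ and $\dot S_2=1$. So $S_2$ can increase, and the
term $AD_k$ in (\ref{key}) cannot be dropped. It does no harm, because
the previous step of the induction has shown it to be integrable.

\section{Conclusions}

For a strictly increasing protocol on a fixed, strongly connected
digraph, the theorem of Liu and Chen follows from inequality
(\ref{key}) by induction on the rank. The argument uses only basic
real analysis, and it is the same for smooth, non-Lipschitz and
discontinuous protocols. It also yields the properties of the left
eigenvector that the original proof takes as input, and a bound on the
integrated disagreement that is independent of the protocol.

\end{document}
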